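# Can Transformers Learn Noisy In-Context Recall at a Linear Rate? Lower Bounds for Every Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Nguyen-Tang (2025) proved that normalized gradient descent (NGD) trains a reparameterized transformer on noisy in-context recall at a linear rate. Their parameterization has an estimate of the noise level built into it. We show that no parameterization achieves this rate over a range of noise levels.

Fix any continuous parameterization definable in an o-minimal structure, a class that includes softmax and ReLU transformers of every depth. Run global or block-wise NGD with exact gradients from a random initialization, using any nonincreasing learning rates and an arbitrarily small random perturbation of the step lengths. For all but finitely many noise levels, the excess risks $R_t$ satisfy $\sum_t\sqrt{R_t}=\infty$ almost surely. The exponent $2$ is therefore a universal limit, and block-wise NGD attains it. For the fully trained one-layer transformer, no noise level is exceptional. For the two-parameter transformer whose joint training was left open in that work, we show that the optimal rate of global NGD is $\Theta(1/(t\ln t))$.

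## 1 Introduction

A language model reading "Mia lent a book to Omar and then a pen to [?]" has two jobs. It must retrieve "Omar" from the context, and it must reserve the right probability for a generic continuation such as "the". Noisy in-context recall isolates these jobs (Bietti et al., 2023; Chen et al., 2025). The next token is generic with probability $\alpha$ and is recalled from the context otherwise. Retrieval requires some logit gaps to diverge, while calibration requires another gap to converge to $\ln\frac{\alpha}{1-\alpha}$.

Nguyen and Nguyen-Tang (2025) construct a one-layer transformer with one parameter for each job, $\lambda$ and $\gamma$. They note that the loss has no finite minimizer and leave the rate of joint training open. Their Algorithm 1 instead estimates $\alpha$, freezes $\gamma$ accordingly, and runs NGD on $\lambda$. The optimization error then decays exponentially (their Theorem 5.4).

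It is natural to ask whether a better parameterization would let NGD learn both parts at this speed. The usual oscillation argument does not rule this out. The iterates escape to infinity, so they could take long steps along a narrow valley, and a nonlinear parameterization could also widen the valley as training proceeds. We bound both effects. Our contributions are the following.

- Section 3 shows that, for any parameterization and all but finitely many $\alpha$, the curvature at nearly optimal, nearly stationary points is at least of order $\|\theta\|^{-2}$ (Lemma 3.2).
- Section 4 shows that NGD rarely visits points at which its step is too long for the landscape (Lemma 4.1). This gives our main result, $\sum_t\sqrt{R_t}=\infty$, together with a finite-horizon version (Theorem 4.2). Theorem 4.3 shows that the bound is sharp down to iterated logarithms.
- Section 5 treats logits that are affine in the trained weights. Global NGD cannot achieve $o(1/(t\ln t))$ once the calibration gap is trainable (Theorem 5.1). Joint training of $(\lambda,\gamma)$ attains this rate (Theorem 5.2).

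### 1.1 Related Work

Normalization accelerates training on separable data (Nacson et al., 2019) and on deterministic next-token prediction (Huang et al., 2024). For general logistic regression, Ji and Telgarsky (2018) split the problem into a separable part and a strongly convex part, and obtain an $O(\ln^2t/t)$ rate for gradient descent. Thrampoulidis (2024) develops this decomposition for next-token prediction, and we use it in Section 5. Rates of order $T^{-2}$ are known in particular linear softmax models with finite minimizers, for Muon (Li et al., 2026) and, under a random-residual assumption, for sign descent (Benhaim et al., 2026).

The closest lower bounds that we know concern specific losses. Singh et al. (2026) prove an $\eta^2$ floor for normalized methods, using the fact that two consecutive iterates cannot both be close to an isolated minimizer. Vaswani et al. (2026) prove an $\Omega(1/T)$ bound on the logistic loss for bounded effective step sizes. In our setting there is no minimizer, and the effective step size $\eta_t/\|\nabla L\|$ may be unbounded. Ahn et al. (2022) and Arora et al. (2022) study instability near finite stationary points.

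Our proofs adapt three existing ideas. Lemma 3.2 is a second-order analogue of the finiteness of asymptotic critical values (Kurdyka et al., 2000; D'Acunto, 2000). Lemma 4.1 compares volume expansion with the number of preimages, as in the folding entropy of Ruelle (1996). Generic step sizes were used to avoid singular Jacobians by Musat and Boumal (2025), among others, and we need a quantitative form of this.

## 2 Problem Setup

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\langle\theta\rangle=1+\|\theta\|$, $\operatorname{sig}(x)=1/(1+e^{-x})$ and $\gamma^*=\ln\frac{\alpha}{1-\alpha}$. Positive constants $c,C$ may change from line to line.

**Definition 2.1 (Data Model: Noisy In-context Recall).** The tokens are $1,\dots,N$, with $N\ge2$, and a noise token $\tau=N+1$. A sentence $z$ of length $H$ ends in a trigger $q$ and contains $k_z\ge1$ copies of the bigram $(q,y)$, where $y=y(z)$ is its output word. We fix any distribution on the sentences admitted by Definition 2.1 of Nguyen and Nguyen-Tang (2025). The label is $\tau$ with probability $\alpha\in(0,1)$ and $y$ otherwise. The sentence distribution stays fixed when $\alpha$ varies.

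**Definition 2.2 (Parameterization).** A parameterization assigns to each sentence a logit vector $\xi(\theta,z)\in\mathbb R^{N+1}$. It must be continuous in $\theta\in\mathbb R^p$ and definable in a fixed o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$.

By Wilkie (1996), this covers every continuous finite composition of arithmetic operations, roots, $\exp$, $\ln$ and $\max$. In particular, it covers transformers with linear, ReLU or softmax attention, of any depth, with any pattern of tied or frozen weights.

Let $\pi=\operatorname{softmax}(\xi)$ and $D_z=\xi_\tau-\xi_y$. The population loss is
$$L_\alpha=\mathbb E_z[-(1-\alpha)\ln\pi_y-\alpha\ln\pi_\tau]=L_0-\alpha\bar D,\qquad \bar D=\mathbb E_zD_z. \tag{1}$$
The excess risk $R_\alpha=L_\alpha-L_{\rm Bayes}$ decomposes as
$$R_\alpha=G+\Lambda,\qquad G=\mathbb E_z\,\mathrm{KL}\big(\alpha\,\|\operatorname{sig}(D_z)\big),\qquad \Lambda=-\mathbb E_z\ln(\pi_y+\pi_\tau)>0, \tag{2}$$
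where KL is the Bernoulli divergence. We omit the subscript $\alpha$ when it is fixed.

**The two-parameter transformer.** With linear attention, the construction in Lemma 5.1 of Nguyen and Nguyen-Tang (2025) has logits
$$\xi_y=k_z\lambda,\qquad \xi_\tau=k_z\lambda+\gamma,\qquad \xi_j=0\quad(j\ne y,\tau). \tag{3}$$

**Training Algorithm.** Partition the coordinates into $m$ blocks, with projections $\Pi_1,\dots,\Pi_m$. Write $g=\nabla L$ and $n_i=\Pi_ig/\|\Pi_ig\|$, setting $n_i=0$ where this is undefined. We study
$$\theta_{t+1}=\theta_t-\eta_t\sum_{i=1}^m\zeta_{t,i}\,n_i(\theta_t),\qquad R_t=R(\theta_t). \tag{4}$$
The schedule $\eta_t\in(0,\eta_{\max}]$ is deterministic and may depend on $\alpha$. The $\zeta_{t,i}$ are independent and uniform on $[1-\rho,1]$, where $\rho\in(0,1)$ is fixed and may be arbitrarily small. The case $m=1$ is global NGD, one block per matrix is layer-wise NGD, and $m=p$ is sign descent.

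The initialization is independent of $\zeta$ and has a bounded density with bounded support. Our almost-sure statements extend to every initialization with a density, by applying them to uniform distributions on balls.

**Comparison to existing works.** The randomness in (4) is a genericity assumption, and it does not harm the known linear rate. If $\gamma=\gamma^*$ is frozen in (3) and $\eta_t=\eta$, then $\lambda$ gains at least $(1-\rho)\eta$ per step. Hence $R_t=O(e^{-(1-\rho)\eta t})$.

## 3 Warmup: Curvature at Generic Noise Levels

Fix a definable open set $\Omega$, with null complement, on which all logits are $C^2$ (Lemma D.1).

**Definition 3.1.** A noise level $\alpha$ is *regular* if there is $c_0>0$ such that
$$\max\big\{R_\alpha(\theta),\ \langle\theta\rangle\|\nabla L_\alpha(\theta)\|,\ \langle\theta\rangle^2\|\nabla^2L_\alpha(\theta)\|\big\}\ge c_0\qquad\text{for all }\theta\in\Omega. \tag{5}$$
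Otherwise it is *exceptional*.

**Lemma 3.2.** *Every parameterization has finitely many exceptional noise levels.*

*Proof (Sketch).* Suppose that every $\alpha$ in an interval has a nearly optimal, nearly stationary point $\theta(\alpha)$ of norm at most $B$. O-minimality lets us choose these points along a curve of length $O(B)$. Differentiating the approximate identity $\nabla L_0\approx\alpha\nabla\bar D$ gives $\theta'^\top\nabla^2L_\alpha\,\theta'\approx d\gamma^*/d\alpha\ge4$. So the Hessian cannot be $o(B^{-2})$ throughout. The full proof is in Appendix A. ∎

**Lemma 3.3.** *The one-layer transformer of Nguyen and Nguyen-Tang (2025), with $\boldsymbol V,\boldsymbol W,\boldsymbol F$ all trained, has no exceptional noise level. This holds for linear, ReLU and softmax attention.*

**Remark 3.4.** Finitely many exceptions must be allowed in general. Given $\alpha_1,\dots,\alpha_k$, replace $\gamma$ in (3) by a continuous piecewise linear function of a trained coordinate, with a plateau at each height $\ln\frac{\alpha_i}{1-\alpha_i}$. At noise level $\alpha_i$, constant-step NGD started inside the $i$-th plateau moves only $\lambda$ and converges linearly.

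## 4 Noisy Learning with Arbitrary Parameterizations

### 4.1 A Universal Lower Bound

Given $\delta>0$ and deterministic thresholds $\varepsilon_t>0$, call time $t$ *unstable* if one of the following holds at $\theta_t$:

- (I) $\|g\|\ge\varepsilon_t$ and $R\le\delta\eta_t\varepsilon_t$;
- (II) $\|g\|\le\varepsilon_t$ and $\eta_t\|\nabla^2L\|\ge\varepsilon_t/\delta$.

In (I), the step is much longer than the distance over which the linearized excess risk vanishes. In (II), it is far beyond the linear stability threshold.

**Lemma 4.1.** *For every $\kappa\in(0,1)$ there is $\delta\in(0,1)$ such that, for all schedules bounded by $\eta_{\max}$, all thresholds and all $T\ge1$,*
$$\Pr[\text{at least }\kappa T\text{ of the times }t<T\text{ are unstable}]\le2^{-T}.$$

*Proof (Sketch).* At an unstable time, one of finitely many maps built from the update expands volume by a factor of order $1/\delta$. By o-minimality, these maps have boundedly many regular preimages. The random step lengths make compensating contractions at other times unlikely. Since the reachable set has only polynomial volume, frequent expansions have exponentially small probability. The full proof is in Appendix B.1. ∎

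**Theorem 4.2.** *Fix any parameterization, any partition into blocks and any regular $\alpha$. Let $S_t=1+\eta_0+\dots+\eta_t$.*

*(a) For every $\kappa\in(0,1)$ there is $c>0$ with the following property. For every schedule bounded by $\eta_{\max}$ and every $T$, with probability at least $1-2^{-T}$,*
$$R_t\ge c\,(\eta_t/S_t)^2\qquad\text{for all but at most }\kappa T\text{ of the times }t<T.$$

*(b) For every nonincreasing schedule, almost surely,*
$$\sum_{t\ge0}\sqrt{R_t}=\infty.$$

*Proof.* (a) Choose $K\ge1$, independent of the schedule, with $\langle\theta_t\rangle\le B_t:=KS_t$. Take $\delta$ from Lemma 4.1 and set $\varepsilon_t=c_0\delta\eta_t/B_t^2$. Almost surely all iterates lie in $\Omega$ (Appendix B.1). Suppose that
$$R_t\le\delta\eta_t\varepsilon_t=c_0\delta^2\eta_t^2/B_t^2.$$
If $\|g\|\ge\varepsilon_t$, then (I) holds. Otherwise the first two entries of (5) are below $c_0$, so $\|\nabla^2L\|\ge c_0/B_t^2$ and (II) holds. Lemma 4.1 gives the claim with $c=c_0\delta^2/K^2$.

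(b) If $\sum\eta_t<\infty$, the iterates are bounded. Since $R$ is positive and continuous, $R_t$ is bounded away from zero.

Otherwise, $a_t=\eta_t/S_t$ is nonincreasing, and $\sum a_t=\infty$ by the Abel–Dini theorem. Apply (a) with $\kappa=1/2$. By Borel–Cantelli, the $j$-th time at which $R_t\ge ca_t^2$ is at most $2j$ for all large $j$. The claim follows from $\sum_ja_{2j}=\infty$. ∎

Part (b) excludes a linear rate, and even $O(t^{-2}(\ln t)^{-2-\epsilon})$ for any $\epsilon>0$. Part (a) also covers schedules tuned to the horizon. For example, any constant step $\eta\ge1/T$ leaves $R_t\ge c/(4T^2)$ at most times $t<T$.

### 4.2 Sharpness

Let $\exp_\ell$ and $\ln_\ell$ denote $\ell$-fold iterates, with $\exp_0$ the identity.

**Theorem 4.3.** *Fix $\ell\ge0$. In (3), put $\lambda=\exp_\ell(u)$ and train $u$ and $\gamma$ as separate blocks. Take a nonincreasing schedule with*
$$\eta_t=\frac{4/(1-\rho)}{t\prod_{j=1}^{\ell}\ln_jt}\qquad\text{for large }t.$$
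*Then $R_t=O(\eta_t^2)$ for every $\alpha\in(0,1)$, every initialization and every realization of $\zeta$.*

The proof is in Appendix B.2. Thus the rates $t^{-2}$, $(t\ln t)^{-2}$, $(t\ln t\ln\ln t)^{-2},\dots$ are all attainable without knowing $\alpha$. By Theorem 4.2, the exponent of the last factor cannot be improved in any of them.

## 5 Noisy Learning with Affine Logits

Under global normalization, the calibration error usually dominates the gradient and leaves little of each step for retrieval. For affine logits we can determine the resulting rate exactly. The proofs are in Appendix C.

**Theorem 5.1.** *Let $\alpha\in(0,1)$. Suppose that the logits are affine in $\theta$, and that $D_z$ is nonconstant for some sentence of positive probability.*

*(a) Theorem 4.2(a) holds with the stronger bound $R_t\ge c\eta_t^2$.*

*(b) For $m=1$ and every nonincreasing schedule, almost surely,*
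$$\limsup_{t\to\infty}\ (t\ln t)\,R_t>0.$$

**Theorem 5.2.** *Train $(\lambda,\gamma)$ in (3) with $m=1$ and $\eta_t=(t+1)^{-2/3}$. For every $\alpha\in(0,1)$ and every initialization, $R_t=O(1/(t\ln t))$ almost surely.*

**Remark 5.3.** Theorem 5.1 also covers the model `Reparam-Linear-W` of Nguyen and Nguyen-Tang (2025), even with the correct $\gamma$ frozen, provided that $\tau$ occurs in some sentence. Its logits are affine in $\boldsymbol W$, and moving $\boldsymbol W$ along $E(q)E(\tau)^\top$ changes $\xi_\tau$ but not $\xi_y$. So (4) with constant steps does not converge to the Bayes risk, although the model can approach that risk. This is consistent with the failure that their Table 1 reports for minibatch training.

## 6 Conclusion

For NGD of the form (4) with a nonincreasing schedule, a parameterization can give a linear rate on noisy recall at only finitely many noise levels. At all others, the best exponent over parameterizations and block structures is $2$. Global NGD on the two-parameter transformer has optimal rate $1/(t\ln t)$.

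Our constants depend on the model and are not explicit. The lower bounds assume a random initialization, $\rho>0$, and a predetermined schedule shared by all blocks. They do not cover momentum or adaptive schedules. We leave open whether a nonlinear parameterization lets global NGD achieve an exponent larger than $1$ at a regular noise level.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.2

Fix a compact interval $I\subset(0,1)$. For $\delta>0$ and $B\ge1$, let $Z(\delta,B)$ be the set of $\alpha\in I$ for which some $\theta\in\Omega$ satisfies
$$\|\theta\|\le B,\qquad R_\alpha\le\delta,\qquad\|\nabla L_\alpha\|\le\delta/B,\qquad\|\nabla^2L_\alpha\|\le\delta/B^2.$$

**Step 1: for small $\delta$, the measure of $Z=Z(\delta,B)$ is at most $C\delta^{1/4}$, uniformly in $B$.** Choose a witness $\theta(\alpha)$ definably in $(\alpha,\delta,B)$, and set
$$g(\alpha)=\nabla L_\alpha(\theta(\alpha)),\qquad e(\alpha)=\bar D(\theta(\alpha))-\ln\frac{\alpha}{1-\alpha}.$$
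There are finitely many sentences, so (2) and Pinsker's inequality give $|e|\le C\sqrt\delta$.

By Lemma D.1(4), $Z$ consists of finitely many points and a uniformly bounded number of intervals on which $e$ and all coordinates of $\theta$ and $g$ are $C^1$ and monotone. Hence
$$\int_Z\|\theta'\|\le CB,\qquad\int_Z\|g'\|\le C\delta/B,\qquad\int_Z|e'|\le C\sqrt\delta.$$
By (1), $g'=\nabla^2L_\alpha\,\theta'-\nabla\bar D$. Therefore
$$4\le\frac1{\alpha(1-\alpha)}=\nabla\bar D^\top\theta'-e'\le|e'|+\Big(\frac{\delta}{B^2}\|\theta'\|+\|g'\|\Big)\|\theta'\|.$$
Take square roots, integrate, and apply Cauchy–Schwarz:
$$2|Z|\le(C\sqrt\delta)^{1/2}+(C\delta/B)^{1/2}(CB)^{1/2}\le C\delta^{1/4}.$$

**Step 2: the exceptional set is null.** Let $\alpha\in I$ be exceptional. Let $X_\delta$ be the set of values $\langle\theta\rangle$ at points where the maximum in (5) is at most $\delta$. These sets are nonempty and definable, and they shrink as $\delta$ decreases.

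If some $X_\delta$ is bounded by an integer $B$, then $\alpha\in Z(B^2\delta',B)$ for all $\delta'\le\delta$. By Step 1, such $\alpha$ lie in a countable union of null sets.

Otherwise every $X_\delta$ contains a half-line. Then, for each $\delta$, we have $\alpha\in Z(\delta,B)$ for all large integers $B$. By Fatou's lemma, the set of such $\alpha$ has measure at most $C\delta^{1/4}$ for every small $\delta$, so it is null.

Since $I$ was arbitrary, the exceptional set is a definable null subset of $(0,1)$. It is therefore finite. ∎

### A.2 Proof of Lemma 3.3

In this model, $\xi=\boldsymbol U\phi+\boldsymbol U\boldsymbol F(x_H+\phi)$. The attention output $\phi$ does not depend on $\boldsymbol F$. The rows of $\boldsymbol U$ are the orthonormal embeddings $E(j)^\top$, and $\boldsymbol Ux_H=e_q$.

Fix a sentence of probability $w>0$ and put $h=x_H+\phi$. Then $\xi=\boldsymbol U(\boldsymbol I+\boldsymbol F)h-e_q$. If $R$ is small enough, then $\pi_\tau(1-\pi_\tau)\ge\alpha(1-\alpha)/2$ and $\xi_y-\xi_q\ge3$. The second inequality gives
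$$2\le(E(y)-E(q))^\top(\boldsymbol I+\boldsymbol F)h\le\sqrt2\,\langle\theta\rangle\|h\|.$$

Move $\boldsymbol F$ in the unit direction $E(\tau)h^\top/\|h\|$. All logits are affine along this line, so every sentence contributes a nonnegative second derivative to $L$. The chosen sentence contributes
$$w\|h\|^2\pi_\tau(1-\pi_\tau)\ge w\alpha(1-\alpha)/\langle\theta\rangle^2.$$
This proves (5). ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.1

Remove from $\Omega$ the boundaries of the sets $\{\Pi_ig=0\}$. The remaining set $\Omega^*$ is open and definable, and its complement is null. At each of its points, each block is either *active* ($\Pi_ig\ne0$) or has zero gradient on a neighborhood. In particular, every $n_i$ is $C^1$ on $\Omega^*$. All constants below are independent of $\delta$, the thresholds and the schedule.

**Step 1: auxiliary maps.** Fix a time and omit its index. Let $\mathcal K=[1-\rho,1]^m$ and
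$$\Phi(\theta,\zeta)=\theta-\eta\sum_i\zeta_in_i(\theta),\qquad\psi_0=\frac{R}{\delta\eta\varepsilon},\qquad\psi_j=\frac{\partial_jL}{\varepsilon}\quad(1\le j\le p).$$
On $\Omega^*\times\mathcal K$, consider the map $(\theta,\zeta)\mapsto(\Phi,\zeta)$, and call its Jacobian determinant $\Delta$. Replacing the output coordinate $\zeta_i$ by $\psi_j(\theta)$ gives another map. Let $\Delta_{ij}$ be its Jacobian determinant where $|\psi_j|\le1$, and zero elsewhere.

For fixed $\theta$, these determinants are polynomials in $\zeta$ of degree at most $p$. Their constant terms satisfy
$$\Delta(\theta,0)=1,\qquad|\Delta_{ij}(\theta,0)|=\left|\det\begin{pmatrix}I&-\eta n_i\\ \nabla\psi_j^\top&0\end{pmatrix}\right|=\eta|\nabla\psi_j^\top n_i|\quad\text{if }|\psi_j|\le1. \tag{6}$$
Define $J(\theta,\zeta)=|\Delta|+\sum_{i,j}|\Delta_{ij}|$, with $J=0$ off $\Omega^*$. Let $J^*(\theta)$ be the largest supremum norm on $\mathcal K$ of any of these polynomials.

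**Step 2: the total expansion is at most exponential.** A point with nonzero Jacobian is isolated in its fiber. The fibers of our maps form a definable family, with $\eta,\varepsilon,\delta$ among its parameters. By Lemma D.1(4), each fiber has a bounded number of such points. Where the relevant determinant is nonzero, the last $m$ output coordinates lie in a box of volume at most $2$. The change-of-variables formula with multiplicities therefore gives
$$\int\mathbb E_\zeta\big[J(\theta,\zeta)f(\Phi(\theta,\zeta))\big]\,d\theta\le C\int f\qquad\text{for all measurable }f\ge0. \tag{7}$$

For $\theta\in\Omega^*$, we have $J>0$ for almost every $\zeta$, by (6). Taking $f$ to be the indicator of a null set shows inductively that every $\theta_t$ has a density. Thus all iterates lie in $\Omega^*$ almost surely.

Write $J_t$ and $J_t^*$ for the values along the trajectory. The point $\theta_T$ lies in a fixed ball of radius $CT$. Start from the indicator of this ball and apply (7) backwards $T$ times. Since the initial density is bounded,
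$$\mathbb E\prod_{t<T}J_t\le C^T. \tag{8}$$

**Step 3: $J$ is rarely much smaller than $J^*$.** Apply Lemma D.2 to the polynomial attaining $J^*$. This gives $\Pr_\zeta[J\le sJ^*]\le4ms^{1/p}$, and hence $\mathbb E_\zeta(J^*/J)^{1/(2p)}\le1+4m$. Successive conditioning yields
$$\mathbb E\prod_{t<T}(J_t^*/J_t)^{1/(2p)}\le(1+4m)^T.$$
Combining this with (8) by the Cauchy–Schwarz and Jensen inequalities, we obtain
$$\mathbb E\prod_{t<T}(J^*_t)^{1/(4p)}\le C^T. \tag{9}$$

**Step 4: $J^*\ge c$ always, and $J^*\ge c/\delta$ at unstable times.** By equivalence of norms, $\sup_{\mathcal K}|Q|\ge c|Q(0)|$ for all polynomials $Q$ of degree at most $p$. So (6) gives $J^*\ge c$.

In case (I), $|\psi_0|\le1$ and some block has $\|\Pi_ig\|\ge\varepsilon/\sqrt m$. Then $|\Delta_{i0}(\theta,0)|\ge1/(\delta\sqrt m)$, as required.

In case (II), $|\psi_j|\le1$ for all $j\ge1$. Write $\mathbf H=\nabla^2L$ and, summing over active blocks,
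$$P=\sum_i(\Pi_i-n_in_i^\top),\qquad A=\sum_i\frac{\Pi_i-n_in_i^\top}{\|\Pi_ig\|}.$$
The rows and columns of $\mathbf H$ in inactive blocks vanish. Therefore
$$\|\mathbf H\|\le\|P\mathbf HP\|+2\sum_i\|\mathbf Hn_i\|.$$
If some $\|\mathbf Hn_i\|\ge\|\mathbf H\|/(3m)$, then for some $j\ge1$,
$$|\Delta_{ij}(\theta,0)|=\eta|(\mathbf Hn_i)_j|/\varepsilon\ge1/(3m\sqrt p\,\delta).$$

Otherwise $\|P\mathbf HP\|\ge\|\mathbf H\|/3$. The Jacobian matrix of $\sum_in_i$ is $A\mathbf H$, so
$$\Delta(\theta,(s,\dots,s))=\prod_{k=1}^p(1-sa_k),$$
where the $a_k$ are the eigenvalues of the symmetric matrix $\eta A^{1/2}\mathbf HA^{1/2}$. The matrices $A$ and $P$ have the same range, and $A\succeq P/\varepsilon$. Hence
$$\max_k|a_k|\ge\eta\|P\mathbf HP\|/\varepsilon\ge1/(3\delta).$$
Choose $s\in[1-\rho,1]$ at distance at least $\rho/(2p)$ from each $1/a_k$ with $a_k\neq0$. Treating $|a_k|\le1/2$ and $|a_k|>1/2$ separately, we find $|1-sa_k|\ge\frac{\rho}{4p}\max(1,|a_k|)$. Thus $J^*\ge c/\delta$ in this case too.

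**Step 5: conclusion.** If at least $\kappa T$ times are unstable, then $\prod_{t<T}J_t^*\ge c^T\delta^{-\kappa T}$. By (9) and Markov's inequality, this has probability at most $(C\delta^{\kappa/(4p)})^T$. Choose $\delta$ so that the base is at most $1/2$. ∎

### B.2 Proof of Theorem 4.3

For the logits (3), put $x=\gamma-\gamma^*$ and
$$r_z=\frac{N-1}{e^{k_z\lambda}(1+e^\gamma)+N-1}.$$
Direct differentiation gives
$$\partial_\lambda L=-\mathbb E[k_zr_z]<0,\qquad\partial_\gamma L=\operatorname{sig}(\gamma)(1-\mathbb Er_z)-\alpha. \tag{10}$$
Thus $u$ gains at least $(1-\rho)\eta_t$ per step. For large $t$ we obtain $u_t\ge3\ln_{\ell+1}t$, and therefore $\lambda_t\ge3\ln t$. Both $\mathbb Er_z$ and $\Lambda$ are then $O(t^{-3})$.

By (10), $\partial_\gamma L$ has the sign of $x_t$ whenever $|x_t|\ge\eta_t$ and $t$ is large. Consequently,
$$|x_{t+1}|\le\max\{|x_t|,3\eta_t\}-(1-\rho)\eta_t.$$
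Since $\eta_t-\eta_{t+1}=o(\eta_t)$, Lemma D.3 gives $|x_t|\le3\eta_t$ eventually. Hence $R_t=O(x_t^2+t^{-3})=O(\eta_t^2)$. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Theorem 5.1

We may assume $\inf R=0$, since otherwise both claims are immediate. Then $R$ is convex and has no critical point.

The range of the affine map $\theta\mapsto(D_z)_z$ is closed, so it contains $(\gamma^*,\dots,\gamma^*)$. After a translation, we can write $D_z=\gamma^*+d_z^\top\theta$. Let $\Pi$ be the orthogonal projection onto the nonzero subspace spanned by the $d_z$. Write $v=\Pi\theta$, and use $\perp$ for the complementary component.

The function $G$ depends only on $v$. As a function of $v$, it is coercive, is minimized at $0$, and has positive definite Hessian. So $\nabla^2G\succeq\mu\Pi$ on the convex set $\{G\le1\}$, for some $\mu>0$.

Each term of $\Lambda$ has the form $\ln(1+e^\chi)$, where $\chi$ is a difference of log-sum-exp functions and has bounded first and second derivatives. The first two derivatives of $\ln(1+e^x)$ are bounded by the function itself. Hence, for some $b>0$,
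$$\|\nabla\Lambda\|\le b\Lambda,\qquad\|\nabla^2\Lambda\|\le b\Lambda,\qquad\Lambda(\theta)\ge\Lambda(0)e^{-b\|\theta\|}. \tag{11}$$

Put $\bar\epsilon=\min\{1,\mu/(160b)\}$ and $n=g/\|g\|$. If $R\le\epsilon\le\bar\epsilon$, then $\|g^\perp\|\le b\epsilon$ and $\|g\|\ge\mu\|v\|-b\epsilon$. It follows that
$$\|\nabla^2L\|\ge\mu/2,\qquad\|n^\perp\|\le\min\Big\{1,\frac{2b\epsilon}{\mu\|v\|}\Big\}. \tag{12}$$

**Part (a).** Take thresholds $\varepsilon_t=\mu\delta\eta_t/2$. By (12), every time with $R_t\le\min\{\bar\epsilon,\mu\delta^2\eta_t^2/2\}$ is unstable. Apply Lemma 4.1 and use $\eta_t\le\eta_{\max}$.

**Part (b).** Call a point *tangential* if $\|\Pi n\|<1/2$, and *transversal* otherwise. A tangential point with $R\le\epsilon$ has $\|g\|\le2b\epsilon$. We use an invariant-cone argument, as in hyperbolic dynamics.

**Lemma C.1.** *Let $\theta,\theta'$ be tangential points with excess risks at most $\epsilon\le\bar\epsilon$ and with $\|\theta-\theta'\|\le20\|v-v'\|$. After a common step of length $h\ge64b\epsilon/\mu$, their images satisfy*
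$$\|v_+-v'_+\|\ge2\|v-v'\|,\qquad\|\theta_+-\theta'_+\|\le20\|v_+-v'_+\|.$$

*Proof.* Let $d=\|v-v'\|$ and $w=\nabla G(\theta)-\nabla G(\theta')$. Then $\Pi w=w$ and $\|w\|\ge\mu d$. By convexity, $\Lambda\le R\le\epsilon$ on the segment between the two points. So (11) gives
$$\|g-g'-w\|\le20b\epsilon d\le\|w\|/8.$$
Hence $\|\Pi(g-g')\|\ge\frac34\|g-g'\|$ and $\|g-g'\|\ge\mu d/2$.

Set $X=h\|g-g'\|/(4\|g\|)$, so that $X\ge4d$. The identity
$$\|g\|(n-n')=(g-g')-(\|g\|-\|g'\|)\,n'$$
and the bound $\|\Pi n'\|<1/2$ give $h\|\Pi(n-n')\|\ge X$ and $h\|n-n'\|\le8X$. Therefore
$$\|v_+-v_+'\|\ge X-d\ge\tfrac34X,\qquad\|\theta_+-\theta_+'\|\le20d+8X\le13X.$$
Both claims follow. ∎

Let $\mathcal A$ be the event that $R_t=o(1/(t\ln t))$. Fix $a>0$ and put $\epsilon_t=a/(t\ln t)$ for $t\ge2$. Call a time $t$ *long* if $\eta_t\ge1/(t\sqrt{\ln t})$. We only consider large $t$.

**Step 1: the required progress.** On $\mathcal A$ we have $v_t\to0$, and (11) gives $\|\theta_T^\perp\|\ge(\ln T)/b-O(1)$. Steps at times that are not long have total length $O(\sqrt{\ln T})$. Thus, on $\mathcal A$,
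$$\liminf_{T\to\infty}\frac1{\ln T}\sum_{t<T,\ t\text{ long}}\eta_t\|n^\perp(\theta_t)\|\ge\frac1b. \tag{13}$$

**Step 2: there is a recent transversal point.** For $t/2\le s<t$, let $\mathcal B_{s,t}$ be the event that

- $R_j\le\epsilon_j$ for $s\le j\le t$,
- $\theta_s$ is transversal, and
- $\theta_{s+1},\dots,\theta_{t-1}$ are tangential.

Let $\mathcal B_t=\bigcup_s\mathcal B_{s,t}$.

For long $t$ and $j\in[t/2,t)$, monotonicity of the schedule gives $\eta_j/\epsilon_j\ge\sqrt{\ln t}/(3a)$. On $\mathcal A$, each tangential time in this range therefore satisfies (II) with threshold $2b\epsilon_j$, once $t$ is large. By Lemma 4.1 with $\kappa=1/3$ and Borel–Cantelli, the whole range is tangential for only finitely many long $t$. So, almost surely on $\mathcal A$, the event $\mathcal B_t$ holds for all large long $t$.

**Step 3: anti-concentration.** Fix a large long $t$ and $s\in[t/2,t)$. Condition on $\theta_s$ and on $\zeta_{s+1},\dots,\zeta_{t-1}$. Consider two values $\zeta,\zeta'$ of $\zeta_s$ for which $\mathcal B_{s,t}$ holds. At time $s+1$, their trajectories differ by $\eta_s(\zeta'-\zeta)n(\theta_s)$. Transversality and repeated use of Lemma C.1 give
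$$\|v_t-v_t'\|\ge2^{t-s-2}\eta_t|\zeta-\zeta'|.$$
Hence the values for which also $\|v_t\|\le x$ form a set of diameter at most $8x\,2^{s-t}/\eta_t$. Summing over $s$,
$$\Pr[\mathcal B_t,\ \|v_t\|\le x]\le\frac{8x}{\rho\eta_t}.$$
Put $K_t=16b\epsilon_t/(\mu\rho)$. By (12) and $\eta_t\le\eta_{\max}$,
$$\mathbb E\big[\eta_t\|n^\perp(\theta_t)\|\mathbb 1_{\mathcal B_t}\big]\le\int_0^1\min\Big\{\eta_{\max},\frac{K_t}{x}\Big\}dx=K_t\Big(1+\ln\frac{\eta_{\max}}{K_t}\Big)=\frac{16ba+o(1)}{\mu\rho\,t}.$$
Step 2, (13) and Fatou's lemma now give $\Pr[\mathcal A]\le16b^2a/(\mu\rho)$. Letting $a\to0$ finishes the proof. ∎

### C.2 Proof of Theorem 5.2

Constants may depend on the initialization, but not on $\zeta$. Let $x=\gamma-\gamma^*$, let $k$ be the least value of $k_z$ of positive probability, and put $\omega=e^{-k\lambda}$ and $Y=1/\omega$.

**Step 1: a deterministic $O(1/t)$ bound.** By (10), $\lambda_t$ increases. For $\lambda\ge\lambda_0$, the derivative $\partial_\gamma L$ is negative when $\gamma\le\gamma^*$ and positive when $\gamma$ is large. Steps have length at most $1$, so $\gamma_t$ stays bounded. In this region,
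$$-\partial_\lambda L\asymp\omega,\qquad\partial_\gamma L=\operatorname{sig}(\gamma)-\alpha+O(\omega),\qquad R\le C(x^2+\omega).$$
Since $Y_{t+1}-Y_t\ge kY_t(\lambda_{t+1}-\lambda_t)$, we obtain
$$Y_{t+1}-Y_t\ge\frac{c\,\eta_t}{|x_t|+\omega_t}. \tag{14}$$
The denominator is bounded, so $Y_t\ge ct^{1/3}$.

For a large constant $K$ and $|x|\ge K\omega$, the $\gamma$-component of $n$ has the sign of $x$ and magnitude $1-O(\omega^2/x^2)\ge1/2$. With $b_t=K\omega_t+2\eta_t$, this gives
$$|x_{t+1}|\le\max\{|x_t|,b_t\}-(1-\rho)\eta_t/2.$$
Also $b_t-b_{t+1}=o(\eta_t)$, because $\omega_t-\omega_{t+1}\le k\eta_t\omega_t$. Lemma D.3 yields $|x_t|\le b_t$ eventually.

Substituting this bound into (14) improves $Y_t\ge ct^{1/3}$ to $Y_t\ge ct^{2/3}$. Substituting again gives $Y_t\ge ct$. Thus $\omega_t\le C/t$ and $|x_t|\le3\eta_t$ for large $t$.

**Step 2: near hits of $\gamma^*$.** Let $\nu=6+2\lceil4/\rho\rceil$. For large $t$, set $X_j=|x_j|/\eta_t$ and $X^{(t)}=\min_{t\le j\le t+\nu+1}X_j$. Let $\mathcal F_t$ be the history up to $\theta_t$. We claim that
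$$\Pr[X^{(t)}\le s\mid\mathcal F_t]\ge cs\qquad\text{for }t^{-1/4}\le s\le\rho/8. \tag{15}$$

As long as $X_j\ge t^{-1/4}$, we have $\omega_j/|x_j|=O(t^{-1/12})$. Hence
$$X_{j+1}=|X_j-\beta_j\zeta_j|,$$
where $\beta_j$ is $\mathcal F_j$-measurable and $\beta_j=1-o(1)$ uniformly.

Consider first the ideal recursion with $\beta_j=1$, and put $\zeta^*=1-\rho/2$. At most six steps with $\zeta=\zeta^*$ bring $X_t\in[0,3]$ into $[0,\zeta^*]$. On that interval, the pair of steps $(\zeta^*,\zeta^*+d)$ sends $X$ to $X+d$, for any $d\in[0,\rho/4]$. So some plan of at most $\nu$ steps reaches $\zeta^*$ exactly.

With probability at least $(8\nu)^{-\nu}$, each actual $\zeta_j$ is within $\rho/(16\nu)$ of its planned value. The ideal recursion is $1$-Lipschitz in each argument. On this event, either some $X_j$ has already fallen below $t^{-1/4}$, or the plan ends within $\rho/8$ of $\zeta^*$. In the second case, the next step gives $X\le s$ with probability at least $s$. This proves (15).

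**Step 3: the logarithmic gain.** Let $Z_t=\min\{t^{1/4},1/X^{(t)}\}$. By (14) and (15),
$$Y_{t+\nu+2}-Y_t\ge cZ_t,\qquad\mathbb E[Z_t\mid\mathcal F_t]\ge\int_{8/\rho}^{t^{1/4}}\frac cs\,ds\ge c'\ln t.$$
Along multiples of $\nu+2$, the variables $Z_t-\mathbb E[Z_t\mid\mathcal F_t]$ are martingale differences bounded by $t^{1/4}$. Since $\sum_tt^{1/2}/t^2<\infty$, their sum up to $T$ is $o(T)$ almost surely. Therefore $Y_T\ge cT\ln T$ eventually, and
$$R_T\le C(x_T^2+\omega_T)=O\Big(T^{-4/3}+\frac1{T\ln T}\Big).\qquad∎$$

## D Technical Lemmas

**Lemma D.1** (van den Dries, 1998). *The following hold in an o-minimal expansion of the real field.*

1. *Definability is preserved by first-order formulas, and hence by differentiation. A definable subset of $\mathbb R$ is a finite union of points and intervals.*
2. *A definable function on $\mathbb R^p$ is $C^2$ on a definable open set with null complement. The boundary of a definable set is null.*
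3. *A definable family of nonempty sets admits a definable selection.*
4. *The sets in a definable family have uniformly boundedly many connected components. In a definable family of functions of one variable, each domain splits into uniformly boundedly many points and open intervals on which the function is $C^1$ and monotone.*

**Lemma D.2** (Brudnyi and Ganzburg, 1973). *Let $\mathcal K\subset\mathbb R^m$ be a convex body, let $A\subset\mathcal K$ have positive measure, and let $Q$ be a real polynomial of degree at most $p$. Then*
$$\sup_{\mathcal K}|Q|\le\big(4m|\mathcal K|/|A|\big)^p\sup_A|Q|.$$

**Lemma D.3.** *Suppose that $\sum\eta_t=\infty$, that $b_t-b_{t+1}=o(\eta_t)$, and that $a_{t+1}\le\max\{a_t,b_t\}-c\eta_t$ for large $t$. Then $a_t\le b_t$ for all large $t$.*

*Proof.* For large $t$, the difference $d_t=a_t-b_t$ satisfies $d_{t+1}\le\max\{d_t,0\}-c\eta_t/2$. It therefore becomes nonpositive after finitely many steps and remains so. ∎
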